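# SHARP PARAMETER CONDITIONS FOR THE GLOBAL CONVERGENCE OF MEMORYLESS SPECTRAL-SCALING BROYDEN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama, Narushima and Yabe proved that their memoryless spectral-scaling Broyden method, with a restart safeguard and Wolfe step sizes, satisfies $\liminf\|\nabla f(x_k)\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. They asked how far their conditions on the two parameters of the method can be relaxed. We prove the same conclusion under weaker conditions, which do not guarantee sufficient descent. Lipschitz continuity is needed only for an additional case that admits growing parameters. In dimension at least three, smooth counterexamples show that the exponents in our conditions are sharp. In particular, we classify all convergent rules whose parameters are proportional to powers of the cosine between the step and the gradient difference. The Oren–Luenberger scaling, whose convergence was left open, can fail for suitably chosen strong Wolfe step sizes, and a logarithmic safeguard repairs it.

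*2020 Mathematics Subject Classification.* Primary: 90C30, 90C53; Secondary: 65K05.

*Key words and phrases.* Memoryless quasi-Newton method, Broyden family, spectral scaling, global convergence, counterexample.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$, and consider the problem
$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$
A line search method for (1) generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{2}$$
where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and consider only runs in which no $g_k$ vanishes. For fixed $0<\delta<\sigma<1$, the Wolfe conditions on $\alpha_k>0$ are
$$f(x_k)-f(x_{k+1})\ge-\delta g_k^Ts_k, \tag{3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$
The strong Wolfe conditions replace (4) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

The memoryless quasi-Newton methods of Shanno [19] obtain $d_k$ from a single update of the identity matrix. Nakayama, Narushima and Yabe [13] applied this idea to the spectral-scaling Broyden family [1, 2]. Their direction for general objective functions is
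$$d_k=\begin{cases}-g_k+\beta_kd_{k-1}+\zeta_ky_{k-1}&\text{if }\beta_k>0,\\ -g_k&\text{otherwise,}\end{cases} \tag{5}$$
where, with the index $k-1$ omitted from $d,s,y,\theta,\hat\gamma$,
$$\beta_k=\theta\frac{y^Tg_k}{d^Ty}-\Big(\hat\gamma+\theta\frac{y^Ty}{s^Ty}\Big)\frac{s^Tg_k}{d^Ty},\qquad
\zeta_k=\theta\frac{d^Tg_k}{d^Ty}+(1-\theta)\frac{y^Tg_k}{y^Ty}. \tag{6}$$
Here $\theta_k>0$ is the Broyden parameter, with $\theta_k=1$ for the BFGS formula, and $\hat\gamma_k>0$ is the scaling parameter. As in [13], global convergence means
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{7}$$
We describe the parameters through
$$\chi_k=\frac{s_k^Ty_k}{\|s_k\|\|y_k\|}\qquad\text{and}\qquad \kappa_k=\frac{\hat\gamma_k\,s_k^Ty_k}{\theta_k\,y_k^Ty_k}. \tag{8}$$

The main theorem of [13], Theorem 3.6, establishes (7) for Wolfe step sizes, a bounded level set and a Lipschitz continuous gradient. It confines $\theta_k$ to a compact subset of $(0,2)$, keeps $\kappa_k$ away from zero, and bounds $\hat\gamma_k$ from above by Property 1 of Section 3. The first two requirements give the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$, on which the proof rests. However, the best numerical results in [13] were obtained with the scaling
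$$\hat\gamma_k=\theta_k\frac{s_k^Ty_k}{s_k^Ts_k},\qquad\text{that is,}\qquad\kappa_k=\chi_k^2, \tag{9}$$
which goes back to Oren and Luenberger [15, 16]. Convergence with (9), and the relaxation of the parameter conditions in general, were left open.

Related convergence results alter the direction. Kou and Dai [8] and Nakayama [12] put an additional factor on the term in $y_{k-1}$. Narushima et al. [14] and Sakai and Iiduka [18], who work on manifolds, replace $y_k$ by a regularized vector, which keeps the analogue of $\chi_k$ away from zero. For two-term conjugate gradient methods, Dai et al. [4] removed sufficient descent from the theory of Gilbert and Nocedal [6] under the strong Wolfe conditions. Li, Ni and Zhang [9] designed a modified method that needs no Lipschitz condition. On the negative side, Powell [17], Dai [3], Mascarenhas [11] and Diao [5] gave counterexamples for the BFGS method or for conjugate gradient methods such as that of Hestenes and Stiefel [7]. Liu et al. [10] did so for the DFP method. These examples concern methods without the restart in (5).

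We leave (5) unchanged and obtain the following results.

- Theorem 3.3 proves (7) for Wolfe step sizes and a bounded level set under an integral condition on the parameters. It contains [13, Theorem 3.6], removes the Lipschitz assumption from it, and admits any upper bound on $\theta_k$. It also lets $\theta_k$ or $\kappa_k$ tend to zero at controlled rates.
- Theorem 4.1 gives smooth counterexamples for $n\ge3$ and all $0<\delta<\sigma<1$. They include the scaling (9) with any constant $\theta_k>0$.
- Together, the two theorems show that for $n\ge3$ the rule $\theta_k=\bar\theta\chi_k^a$, $\kappa_k=\bar\kappa\chi_k^b$ with $\bar\theta,\bar\kappa>0$ is globally convergent on the problem class of [13] if and only if $0\le a<2$ and $b=0$. Corollary 4.5 also gives finer thresholds when one parameter is constant.

Section 2 analyzes the search direction, and Section 3 proves the convergence theorem. The counterexamples occupy Section 4.

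## 2. The search direction of the memoryless Broyden method

Put
$$u_k=\frac{d_k}{\|d_k\|},\qquad D_k=-g_k^Td_k,\qquad c_k=-g_k^Tu_k.$$
If $c_k>0$, then (4) gives
$$\chi_k\|y_k\|=u_k^Ty_k\ge(1-\sigma)c_k>0. \tag{10}$$
Fix $k\ge1$ and omit the index $k-1$ from $u,s,y,\chi,\theta,\kappa,\hat\gamma$. Let $\hat y=y/\|y\|$ and
$$t=\frac{u^Tg_k}{u^Ty},\qquad p=g_k-ty,\qquad Q=\hat y^Tp,\qquad P=\|p-Q\hat y\|,\qquad T=t\|y\|. \tag{11}$$
Then $p\perp u$ and $\|g_k\|^2=P^2+(Q+T)^2$. Since $t=1-c_{k-1}/u^Ty$, (10) implies $|t|\le1/(1-\sigma)$. Define
$$r_k=(p-Q\hat y)+\theta Q\hat y,\qquad B_k=\frac{\theta(Q-\kappa T)}{\chi}=\frac{\theta Q}{\chi}-\hat\gamma t\|s\|. \tag{12}$$

**Proposition 2.1.** *Let $c_{k-1}>0$, and let the step from $x_{k-1}$ satisfy (4). Then $B_k=\beta_k\|d_{k-1}\|$. If $B_k>0$, then*
$$d_k=B_ku-r_k,\qquad D_k=P^2+\theta Q^2+\theta\kappa T^2, \tag{13}$$
$$D_k\ge\min\{1,\theta\}\max\Big\{\|p\|^2,\ \frac{\kappa}{1+\kappa}\|g_k\|^2\Big\}, \tag{14}$$
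$$\|r_k\|^2\le\max\{1,\theta\}D_k,\qquad(\chi B_k)^2\le\theta(1+\kappa)D_k, \tag{15}$$
$$\|u_k-u\|\le2\|r_k\|/\|d_k\|. \tag{16}$$

**Proof.** Substituting (8) and (11) into (6) gives
$$\beta_k\|d_{k-1}\|=\frac\theta\chi\big((Q+T)-(1+\kappa)T\big)=B_k,$$
$$g_k-\zeta_ky=p+T\hat y-\theta T\hat y-(1-\theta)(Q+T)\hat y=r_k.$$
Together with $g_k^Tr_k=P^2+\theta Q(Q+T)$ and $g_k^Tu=\chi T$, these identities yield (13). Inequality (14) follows from $\|p\|^2=P^2+Q^2$ and $(Q+T)^2\le(1+1/\kappa)(Q^2+\kappa T^2)$. Likewise, (15) follows from $\|r_k\|^2=P^2+\theta^2Q^2$ and $(Q-\kappa T)^2\le(1+\kappa)(Q^2+\kappa T^2)$. Finally,
$$\|d_k\|\|u_k-u\|\le\|d_k-B_ku\|+\big|B_k-\|d_k\|\big|\le2\|r_k\|.\qquad\square$$

By induction, every $d_k$ is a descent direction. By (14), positive lower bounds on $\theta_k$ and $\kappa_k$ already give sufficient descent. On the other hand, if $g_k=\sigma g_{k-1}$, then $p=0$, $B_k>0$ and $D_k=\theta\kappa\|g_k\|^2$. Sufficient descent is therefore not guaranteed when $\theta_k\kappa_k$ may approach zero.

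## 3. Global convergence

Besides continuous differentiability, our standing assumption on $f$ is the following.

**Assumption 1.** The set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

Thus $\mathcal L$ is compact, and $g$ is uniformly continuous on it. Let $\Delta$ be the diameter of $\mathcal L$, and let $\Gamma=\max_{\mathcal L}\|g\|$.

**Lemma 3.1.** *Under Assumption 1, the method (2)–(6) satisfies $c_k\to0$.*

**Proof.** By (3), $\sum c_k\|s_k\|<\infty$. If $c_k$ were bounded away from zero on a subsequence, then $s_k$, and hence $y_k$, would tend to zero on it. This contradicts (10). $\square$

We recall the upper bound on the scaling parameter from [13], in the form verified in [13, Corollary 3.7].

**Property 1.** If $\inf_k\|g_k\|>0$, then $\hat\gamma_k\le\bar c\|d_k\|$ for some constant $\bar c$ and all $k$.

Under sufficient descent, any bounded sequence $\hat\gamma_k$, in particular one with $\hat\gamma_k=O(\|s_k\|)$, has this property. Our conditions on the parameters are as follows.

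**Assumption 2.** There are nondecreasing functions $\underline\theta,\underline\kappa:(0,1]\to(0,1]$ and a nonincreasing function $M:(0,1]\to[1,\infty)$ with the following three properties.

(i) For all $k$,
$$\theta_k\ge\underline\theta(\chi_k),\qquad\kappa_k\ge\underline\kappa(\chi_k). \tag{17}$$

(ii) One of (a), (b), (c) holds, where (a) and (b) refer to the bound
$$\max\{1,\theta_k\}(1+\kappa_k)\le M(\chi_k)\quad\text{for all }k. \tag{18}$$

- (a) The bound (18) holds and $M$ is constant.
- (b) The bound (18) holds and $g$ is Lipschitz continuous on $\mathcal L$.
- (c) The $\theta_k$ lie in a compact subset of $(0,\infty)$, Property 1 holds, and $M\equiv1$.

(iii) With
$$h(\xi)=\sqrt{M(\xi)}+\log\frac1{\underline\kappa(\xi)},\qquad\eta(\xi)=\frac{\sqrt{\underline\theta(\xi)\underline\kappa(\xi)}}{h(\xi)^2},$$
the following signed integrals are unbounded above:
$$\sup_{0<\xi\le1}\int_\xi^{\eta(\xi)}\frac{d\chi}{\chi h(\chi)}=\infty. \tag{19}$$

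If all three functions are constant, then (19) holds. The parameter conditions of [13, Theorem 3.6] are therefore a special case of (c).

Let $E_k=D_k$ in cases (a) and (b), and $E_k=\min\{1,D_k\}$ in case (c). We will track the quantity
$$\xi_k=\frac{(1-\sigma)E_k}{2\Gamma\|d_k\|},\qquad\text{for which}\qquad0<2\Gamma\xi_k\le(1-\sigma)c_k\le\chi_k\|y_k\|. \tag{20}$$
In particular, $\xi_k\le\chi_k$ and $\xi_k\to0$.

**Lemma 3.2.** *Let the method (2)–(6) satisfy Assumptions 1 and 2, and suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then there are $k_0$ and $C>0$ such that, for $k>k_0$, we have $B_k>0$ and*
$$\frac{\|r_k\|}{\|d_k\|}\le\frac{C\,\xi_k\,h(\xi_{k-1})}{\sqrt{\underline\theta(\xi_{k-1})\underline\kappa(\xi_{k-1})}}, \tag{21}$$
$$\frac{\xi_{k-1}}{\xi_k}\,\frac{B_k}{\|d_k\|}\le\exp\big(-2+Ch(\xi_{k-1})\|s_{k-1}\|\big). \tag{22}$$

**Proof.** A restart gives $c_k=\|g_k\|\ge\varepsilon$. By Lemma 3.1, we therefore have $B_k>0$ beyond some index $k_0$.

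Fix $k>k_0$. We use the notation of Section 2 and evaluate $\underline\theta,\underline\kappa,M,h$ at $\xi_{k-1}$. Since $\xi_{k-1}\le\chi$, the bounds (17) and, in cases (a) and (b), (18) hold with these values. Below, $C_1\ge1$ is a sufficiently large constant independent of $k$.

By (14),
$$D_k\ge\tfrac12\varepsilon^2\min\{1,\theta\}\,\underline\kappa. \tag{23}$$
Since $\|p\|\ge\varepsilon-\|y\|/(1-\sigma)$, (14) also gives
$$D_k\ge\tfrac14\varepsilon^2\min\{1,\theta\}\qquad\text{if }\|y\|\le\tfrac12(1-\sigma)\varepsilon. \tag{24}$$
By uniform continuity, there is $\bar s>0$ such that (24) applies whenever $\|s\|\le\bar s$. We call such a step short.

In all three cases, (15) and (23) give $\|r_k\|/D_k\le C_1\sqrt{M/(\underline\theta\,\underline\kappa)}$. In case (c), $\|r_k\|$ is also bounded, because $\theta$ and $p$ are. Hence $\|r_k\|/E_k\le C_1h/\sqrt{\underline\theta\,\underline\kappa}$, which proves (21).

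Let $V$ be the left-hand side of (22), so that $V=2\Gamma\xi_{k-1}B_k/((1-\sigma)E_k)$. In cases (a) and (b), $\theta(1+\kappa)\le M\min\{1,\theta\}$. Thus (15) and (20) yield
$$V\le\frac{\|y\|}{1-\sigma}\sqrt{\frac{M\min\{1,\theta\}}{D_k}}.$$
In case (c), $\theta Q$ and $\xi_{k-1}\|d_{k-1}\|$ are bounded. The last expression in (12), Property 1 and (20) then bound $V$ by a constant multiple of $(\|y\|+\|s\|)/E_k$. Using (23) and (24), we obtain $V\le C_1\exp(h)$ for every step, and for short steps
$$V\le C_1\sqrt M\,\|y\|\ \text{ in cases (a), (b)},\qquad V\le C_1(\|y\|+\|s\|)\ \text{ in case (c)}. \tag{25}$$

In cases (a) and (c), we decrease $\bar s$ so that (25) gives $V\le\exp(-2)$ for short steps. In case (b), with Lipschitz constant $L$, a short step satisfies
$$V\le C_1Lh\|s\|\le\exp(-2+8C_1Lh\|s\|).$$
For the remaining steps, $h\ge1$ gives $C_1\exp(h)\le\exp(-2+Ch\|s\|)$ once $C\bar s\ge3+\log C_1$. This proves (22). $\square$

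We can now prove the main theorem. The final contradiction, that a long and nearly straight path cannot stay in $\mathcal L$, is the idea of Gilbert and Nocedal [6]. Here we have no control of the turning angles along the whole sequence, so we apply it only while $\xi_k$ passes between two suitable levels.

**Theorem 3.3.** *Under Assumptions 1 and 2, the method (2), (5), (6) with step sizes satisfying the Wolfe conditions (3)–(4) satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose not. Then Lemma 3.2 applies. Fix $\lambda\in(0,\xi_{k_0})$ with $C\lambda\le1/2$ and $6C^2\Delta\lambda\le1/2$, and define the decreasing function
$$\Phi(\xi)=\int_\xi^1\frac{d\chi}{\chi h(\chi)}.$$
By (19), there is $\xi$ with $\Phi(\xi)-\Phi(\eta(\xi))>2C\Delta+\log(1/\lambda)$. Put $\xi'=\lambda\eta(\xi)$. Since $h\ge1$ and $\eta\le1$,
$$\Phi(\xi)-\Phi(\xi')>2C\Delta,\qquad\xi<\xi'<\xi_{k_0}.$$
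Let $m>k_0$ be the first index with $\xi_m<\xi$, and let $i$ be the last index in $[k_0,m)$ with $\xi_i>\xi'$.

For $i<k\le m$ we have $\xi_{k-1}\ge\xi$ and $\xi_k\le\xi'$. Hence (21) and (16) give
$$\frac{\|r_k\|}{\|d_k\|}\le\frac{C\lambda}{h(\xi)}\le\frac12,\qquad\|u_k-u_{k-1}\|\le\frac{2C\lambda}{h(\xi)}. \tag{26}$$
Thus $B_k\ge\|d_k\|/2$, and (22) yields $\log(\xi_{k-1}/\xi_k)\le-1+Ch(\xi_{k-1})\|s_{k-1}\|$. Because $h$ is nonincreasing, we have, whichever of $\xi_k$ and $\xi_{k-1}$ is larger,
$$\Phi(\xi_k)-\Phi(\xi_{k-1})\le\frac{\log(\xi_{k-1}/\xi_k)}{h(\xi_{k-1})}\le-\frac1{h(\xi)}+C\|s_{k-1}\|. \tag{27}$$

Summing (27) over $i<k\le m$ shows that $\sum_{k=i}^{m-1}\|s_k\|>2\Delta$. Let $j\le m$ be the first index for which $S=\sum_{k=i}^{j-1}\|s_k\|$ exceeds $2\Delta$. No step is longer than $\Delta$, so $S\le3\Delta$. Summing (27) over $i<k\le j$ and using $\Phi(\xi_j)>\Phi(\xi_i)$, we get $j-i\le3C\Delta h(\xi)$. By (26), $\|u_k-u_i\|\le6C^2\Delta\lambda\le1/2$ for $i\le k<j$. Therefore
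$$\Delta\ge u_i^T(x_j-x_i)=\sum_{k=i}^{j-1}\|s_k\|\,u_i^Tu_k\ge\frac S2>\Delta,$$
a contradiction. $\square$

The next corollary gives explicit cases. Here $O(\xi^b)$ refers to $\xi\downarrow0$.

**Corollary 3.4.** *Let Assumption 1 hold, let $K\ge1$, and let $\psi:(0,1]\to(0,1]$ be nondecreasing. The method (2)–(6) satisfies (7) if one of the following holds for all $k$.*

*(i) $\psi(\chi_k)\le\theta_k\le K$ and $K^{-1}\le\kappa_k\le K$, where $\psi$ is not $O(\xi^2)$.*

*(ii) $K^{-1}\le\theta_k\le K$ and $\psi(\chi_k)\le\kappa_k\le K$, where $\psi$ is not $O(\xi^b)$ for any $b>0$.*

*(iii) $\theta_k,\kappa_k\ge K^{-1}$ and $\theta_k\kappa_k\le K(1+|\log\chi_k|)^2$, where $g$ is Lipschitz continuous on $\mathcal L$.*

**Proof.** The definitions give $\log(\eta(\xi)/\xi)\ge\frac12\log(\underline\theta(\xi)/\xi^2)-\frac52h(\xi)$. When $\eta(\xi)>\xi$, the integral in (19) is at least $\log(\eta(\xi)/\xi)/h(\xi)$. Hence (19) follows from
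$$\sup_{0<\xi\le1}\frac{\log(\underline\theta(\xi)/\xi^2)}{h(\xi)}=\infty. \tag{28}$$

(i) Take $\underline\theta=\psi$, with $\underline\kappa$ and $M$ constant. Then (28) holds.

(ii) Take $\underline\kappa=\psi$, with $\underline\theta$ and $M$ constant. For each $b>0$ there are arbitrarily small $\xi$ with $\psi(\xi)\ge\xi^b$. The supremum in (28) is thus at least $2/b$ for every $b>0$.

(iii) Take $\underline\theta$ and $\underline\kappa$ constant, and $M=K^2(K+1)(1+|\log\xi|)^2$. Then $h(\xi)\le C(1+|\log\xi|)$ for a constant $C$, and $|\log\eta(\xi)|=O(\log|\log\xi|)$. For small $\xi$, the integral in (19) is at least
$$\frac1C\log\frac{1+|\log\xi|}{1+|\log\eta(\xi)|},$$
which tends to infinity. $\square$

For example, let $\theta_k\in[K^{-1},K]$ and $0<\varepsilon_0\le1$. By (ii), the method converges with
$$\hat\gamma_k=\theta_k\max\Big\{\frac{s_k^Ty_k}{s_k^Ts_k},\ \frac{\varepsilon_0}{1+|\log\chi_k|}\,\frac{y_k^Ty_k}{s_k^Ty_k}\Big\}. \tag{29}$$
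This choice equals (9) whenever $\chi_k^2\ge\varepsilon_0$. For convex functions the safeguard can be dropped.

**Corollary 3.5.** *Let $f$ be convex, let Assumption 1 hold, and let $\theta_k$ lie in a compact subset of $(0,\infty)$. Then the method (2)–(6) with (9) satisfies (7).*

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. For a differentiable convex function, $(g(x)-g(x'))^T(x-x')=0$ implies $g(x)=g(x')$. By compactness, $s^Ty$ has a positive lower bound on the steps with $\|y\|\ge(1-\sigma)\varepsilon/2$, and hence so does $\kappa=\chi^2$. On the other steps, (24) applies. Thus (23) holds with a constant $\underline\kappa$.

The lower bound on $\kappa_k$ enters Lemma 3.2 only through (23), and $\kappa_k\le1$. The lemma therefore holds with constant $\underline\theta,\underline\kappa,M$, and the proof of Theorem 3.3 gives a contradiction. $\square$

## 4. Examples of nonconvergence

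By a *rule* we mean a choice of $\theta_k$ and $\kappa_k$ as continuous positive functions of $(s_k,g_k,g_{k+1})$ on the set where $s_k^Tg_k<0$, $s_k^Ty_k>0$ and $g_{k+1}\ne0$.

**Theorem 4.1.** *Let $n\ge3$ and $0<\delta<\sigma<1$. Suppose that, for some $K\ge1$, a rule satisfies one of the following conditions for all sufficiently small $\chi$.*

*(i) $\theta\le K\chi^2$.*

*(ii) $K^{-1}\chi^a\le\theta\le K\chi^a$ and $\kappa\le K\chi^b$, where $0\le a<2$ and $b>0$.*

*(iii) $\theta\ge|\log\chi|^q$, where $q>2$.*

*(iv) $\theta\ge\chi^2$ and $\kappa\ge|\log\chi|^q$, where $q>2$.*

*Then there exist $f\in C^\infty(\mathbb R^n)$, equal to $\|x\|^2$ outside a ball, a point $x_0$, and strong Wolfe step sizes for which the method (2), (5), (6) never restarts and $\inf_k\|g_k\|>0$.*

We first construct iterates and gradients in $\mathbb R^3\subset\mathbb R^n$ and then interpolate them. This strategy, and the use of iterates approaching a polygon, come from [3, 11, 17]. Steps that reverse the gradient and roughly halve $c_k$ occur in [5], and interpolation by a series of cutoff functions is used in [10].

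### 4.1. Interpolation and elementary steps

An *orbit* is a sequence $(x_k,g_k,u_k)$ with the following properties.

- The vector $u_k$ has unit length, and $c_k=-g_k^Tu_k>0$.
- The step $s_k$ is a positive multiple of $u_k$, and $|g_{k+1}^Tu_k|\le\sigma c_k$.
- The rule gives $B_{k+1}>0$ and a direction that is a positive multiple of $u_{k+1}$.

The last requirement makes sense because (12) does not depend on $\|d_{k-1}\|$.

**Lemma 4.2.** *Suppose that an orbit has bounded $x_k$, that $\liminf\|g_k\|>0$, and that $\|x_j-x_k\|\ge k^{-3}$ for all large $k$ and all $j>k$. Suppose also that, for some smooth function $F$ and some $\lambda\in(0,1)$,*
$$c_k+|F(x_k)|+\|g_k-\nabla F(x_k)\|=O(\lambda^k).$$
*Then the conclusion of Theorem 4.1 holds.*

**Proof.** Discard the terms before a large index $i$. We first attach an initial steepest descent step. Write $u_i=u\cos\phi-(g_i/\|g_i\|)\sin\phi$, where $u\perp g_i$ is a unit vector and $0<\phi<\pi/2$. Set
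$$u_{i-1}=u,\qquad g_{i-1}=-\|g_i\|(\tan\phi)\,u,\qquad x_{i-1}=x_i-\alpha u,$$
with $\alpha>0$ so large that $x_{i-1}$ has distance at least $1$ from the other points. For this step $T=0$ and $Q>0$, so $B_i>0$ and, by (12)–(13), $d_i^Ty_{i-1}=0$. Both $d_i$ and $u_i$ are descent directions in $\operatorname{span}\{u,g_i\}$ orthogonal to $y_{i-1}$. They are therefore positive multiples of each other.

Put $f_k=\sum_{j\ge k}c_j\|s_j\|=O(\lambda^k)$. Let $\varphi$ be smooth, equal to $1$ near the origin, and supported in the ball of radius $1/2$. Define
$$f(x)=F(x)+\sum_{k\ge i-1}\varphi\big(k^3(x-x_k)\big)\Big(f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big).$$
The derivatives of order $m$ of the $k$th term are $O(k^{3m}\lambda^k)$, so $f$ is smooth. By the separation of the points, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Condition (3) holds because $f_k-f_{k+1}=-g_k^Ts_k$. Finally, join $f$ smoothly to $\|x\|^2$ outside a ball containing the orbit, and renumber the points from zero. $\square$

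A *state* is a pair $(g,u)$ with $\|u\|=1$ and $0<c=-g^Tu<\|g\|$. Write
$$g=-cu+\omega e,\qquad v=e\times u,$$
where $\omega>0$ and $e\perp u$ is a unit vector. After a step along $u$, we prescribe the new gradient as
$$g_+=\rho g+(1-\rho)p,\qquad p\perp u,\quad\rho\in\{0,\sigma\}.$$
Then $g_+^Tu=-\rho c$, so the strong curvature condition holds. Moreover, $y=(1-\rho)(p-g)$ and $t=-\rho/(1-\rho)$, so $p$ is the vector in (11). With $z=\|p-g\|$,
$$\hat y=\frac{p-g}z,\qquad\chi=\frac cz,\qquad T=-\rho z,\qquad B=\frac{\theta(Q+\kappa\rho z)}\chi. \tag{30}$$
We denote the new direction and its associated quantities by $d_+,u_+,c_+$, and drop the index from $B,r,D$. The step is called *planar* if $p=\ell e$ with $\ell<0$ or $\ell>\omega$, and $g_+\ne0$.

**Lemma 4.3.** *A planar step has $B>0$ and $Q=|\ell|\sqrt{1-\chi^2}$. With $G=\chi^2+\theta(1-\chi^2)$,*
$$c_+\le\chi\,\frac{\ell^2G+\theta\kappa\rho^2z^2}{QG+\theta\kappa\rho z}. \tag{31}$$
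*In particular, $c_+\le c\ell/(\ell-\omega)$ if $\rho=0$. If $c,c_+\le\|g_+\|/2$, then $\|u_+-u\|\le2(c+c_+)/\|g_+\|$.*

**Proof.** We have $z^2=(\ell-\omega)^2+c^2$, $Q=\ell(\ell-\omega)/z>0$ and $P=|\ell|\chi$. Thus $B>0$, and (12)–(13) give
$$D=\ell^2G+\theta\kappa\rho^2z^2,\qquad\chi\,u^Td_+=QG+\theta\kappa\rho z>0.$$
Since $c_+\le D/u^Td_+$, the bounds on $c_+$ follow.

The vectors $u,u_+,g_+$ lie in one plane. In it, $u$ and $u_+$ make the angles $\arcsin(\rho c/\|g_+\|)$ and $\arcsin(c_+/\|g_+\|)$ with the line orthogonal to $g_+$. Both angles are at most $\pi/6$. As $u^Tu_+>0$, they are measured from the same half-line, which proves the last claim. $\square$

### 4.2. Parameters that are too small

Let $R_g$ be the rotation through $\pi/3$ about $g$. For a state with $1/2\le\|g\|\le2$,
$$R_gu=\tfrac12u+\tfrac{\sqrt3}2v+O(c).$$
The next lemma produces one side of a hexagon.

**Lemma 4.4.** *Under condition (i) or (ii) of Theorem 4.1, there are an integer $J\ge2$, nonzero numbers $m_1,\dots,m_J$ with $m_J=1$, and $\nu>0$ with the following property. Take any state with $1/2\le\|g\|\le2$ and sufficiently small $c$, and any $J$ step lengths in $[1,2]$. Then there are $J$ successive steps of these lengths, all with $B>0$, whose resulting states satisfy*
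$$g^{(j)}=m_jg+O(c^\nu),\qquad u^{(j)}=R_gu+O(c^\nu),\qquad c^{(j)}=O(c^\nu),\qquad c^{(J)}\le c/2.$$
*The implied constants are independent of the state and of the step lengths.*

**Proof.** *Case (i).* For the first step, take $\rho=0$ and $p=-\omega e-\varepsilon v$, with $0\le\varepsilon\le2\sqrt3(K+1)c$. Then
$$\frac Qz=\frac{2\omega^2+\varepsilon^2}{4\omega^2+c^2+\varepsilon^2}=\frac12+O(c^2),\qquad p-Q\hat y=-\frac c2u-\frac\varepsilon2v+O(c^2).$$
Moreover, $\theta=O(c^2)$ and $0<B\le K\chi Q\le Kc$. The intermediate value theorem gives an $\varepsilon$ with $\varepsilon=\sqrt3(2B+c)$. For this value,
$$d_+=(2B+c)\big(\tfrac12u+\tfrac{\sqrt3}2v\big)+O(c^2),\qquad D=O(c^2).$$
Hence $u_+=R_gu+O(c)$, $g_+=-g+O(c)$, and $c_+\le C_2c$ for a constant $C_2$.

Follow this by $J-1$ planar steps with $\rho=0$ and $\ell=-\omega$, where $\omega$ refers to the current state. By Lemma 4.3, each step at least halves the current value of $c$. Up to errors $O(c)$, it reverses the gradient and keeps the direction. Choose $J$ even with $C_22^{1-J}\le1/2$. The claim holds with $m_j=(-1)^j$ and $\nu=1$.

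*Case (ii).* By decreasing $b$, we may assume $0<b<2-a$. Put $\varepsilon=c^{(a+b)/2}$, so that $c\le\varepsilon\le c^{b/2}$. For the first step, take
$$\rho=\sigma,\qquad p=-\varepsilon v-\mu e,\qquad|\mu|\le c^{b/2}.$$
Then $p-g=cu-\varepsilon v-(\omega+\mu)e$, $z=\omega+o(1)$ and $Qz=\varepsilon^2+\mu(\omega+\mu)$. Also, $\theta$ is of exact order $c^a$, and $\kappa=O(c^b)$. By (30), the equation $B=\varepsilon/\sqrt3$ is equivalent to
$$Q=\frac{\varepsilon\chi}{\sqrt3\,\theta}-\kappa\sigma z.$$
The right-hand side is $O(c^{1+(b-a)/2}+c^b)=O(c^b)$, uniformly in $\mu$. At $\mu=\pm c^{b/2}$, the left-hand side is $\pm(1+o(1))c^{b/2}$. The equation therefore has a solution $\mu$, which we select. For it, $Q=O(c^b)$ and $\theta Q=O(\varepsilon^2)$.

The $u$-component of $p-Q\hat y$ is $-Qc/z=O(\varepsilon c^b)$, and its $v$-component is $-\varepsilon(1-Q/z)$. Since this vector is orthogonal to $p-g$, its $e$-component is $O(\varepsilon^2)$. Thus $r=-\varepsilon v+O(\varepsilon c^{b/2})$, and
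$$d_+=\varepsilon\big(u/\sqrt3+v+O(c^{b/2})\big),\qquad D=P^2+\theta Q^2+\theta\kappa\sigma^2z^2=O(\varepsilon^2).$$
Consequently, $u_+=R_gu+O(c^{b/2})$, $g_+=\sigma g+O(c^{b/2})$ and $c_+=O(c^{b/2})$.

Choose $J$ with $(b/2)(1+b/2)^{J-2}>1$. Make $J-2$ planar steps with $\rho=\sigma$ and $\ell=-\tilde c^{\,b/2}$, where $\tilde c$ is the value of $c$ in the current state. In these steps, $z$ and the gradient norms stay between positive constants. Since $\theta/G\le1/(1-\chi^2)$, (31) gives
$$c_+=O\big(\tilde c\,(|\ell|+\kappa/|\ell|)\big)=O(\tilde c^{\,1+b/2}).$$
Each such step multiplies the gradient by $\sigma$ up to an error $O(\tilde c^{\,b/2})$, and changes the direction by $O(\tilde c)$.

Finish with a planar step with $\rho=0$ and $\ell=\sigma^{1-J}\omega$, for the current $\omega$. It multiplies the gradient by $\sigma^{1-J}$ and keeps the direction, up to errors $O(\tilde c)$, and it gives $c_+=O(\tilde c)$. By the choice of $J$, $c^{(J)}=o(c)$. The claim holds with $m_j=\sigma^j$ for $j<J$ and $\nu=b^2/4$. $\square$

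**Proof of Theorem 4.1 in cases (i) and (ii).** Start with $\|g_0\|=1$ and small $c_0$, and apply Lemma 4.4 repeatedly. Group the steps into circuits of $6J$ steps. Give the first step of circuit $l\ge1$ the length $1+l^{-2}$, and all other steps the length $1$.

We have $c_{jJ}\le2^{-j}c_0$ and $\|g_{(j+1)J}-g_{jJ}\|=O(2^{-\nu j}c_0^\nu)$. For small $c_0$, the norms $\|g_{jJ}\|$ therefore stay in $[1/2,2]$, and the construction continues indefinitely. With $\lambda=2^{-\nu/J}$, we get $g_{jJ}=g_*+O(\lambda^{jJ})$ for some $g_*\ne0$.

Let $R=R_{g_*}$. The vectors $R^{-j}u_{jJ}$ have increments $O(\lambda^{jJ})$. Hence $u_{jJ}=R^jw+O(\lambda^{jJ})$ for a unit vector $w$, and $w\perp g_*$ because $c_{jJ}\to0$. Up to geometrically decreasing errors, each circuit thus uses each of $w,Rw,\dots,R^5w$ exactly $J$ times, in cyclic order, and its first step is along $w$.

Summing the steps, we find $6J$ distinct points $X_1,\dots,X_{6J}$ on a regular hexagon, in a plane orthogonal to $g_*$, such that
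$$x_k=X_i-\Big(\sum_{j>l}j^{-2}\Big)w+O(\lambda^k),\qquad g_k=m_ig_*+O(\lambda^k)$$
for $k=6J(l-1)+i$ and $1\le i\le6J$. Here $m_i$ is extended with period $J$. Also, $c_k=O(\lambda^k)$.

For large $k$, the distance from $x_k$ to any later point is at least $(l+1)^{-2}-O(\lambda^k)\ge k^{-3}$. Take a smooth function $m(x)$ equal to $m_i$ near $X_i$. Then Lemma 4.2 applies with $F(x)=m(x)\,g_*^T(x-X_1)$. $\square$

### 4.3. Parameters that are too large

In the remaining cases, the iterates converge to a nonstationary point.

**Proof of Theorem 4.1 in cases (iii) and (iv).** Fix $1<q'<\min\{2,q/2\}$, and put $\varepsilon_k=k^{-q'}$ and $\lambda_0=(1+\sigma)/2$. Choose $\lambda\in(\lambda_0,1)$. Start at a large index $k_1$ from a state with $\omega=1$ and $c=\lambda_0^{k_1}$. At step $k$, take $s_k=\varepsilon_ku_k$ and
$$\begin{aligned}&\rho=0,&&p=\omega(e\cos\varepsilon_k+v\sin\varepsilon_k)&&\text{in case (iii)},\\&\rho=\sigma,&&p=\big(\omega+\varepsilon_k/(1-\sigma)\big)e&&\text{in case (iv)}.\end{aligned}$$
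We show by induction that $c_k\le\lambda_0^k$ and $1/2\le\omega_k\le2$. The estimates below are uniform under these two bounds. In both cases, $z$ is of exact order $\varepsilon_k$. Hence $\chi=O(\lambda^k)$ and $|\log\chi|^qz^2\to\infty$.

In case (iii), $z^2=2\omega^2(1-\cos\varepsilon_k)+c^2$ and $Q=(1-\chi^2)z/2$. Thus $B=\theta Q/\chi>0$ and $\theta Q^2\to\infty$. Since $P\le2$, we have $\|r\|=O(\theta Q)=O(\chi B)$ and $D=(1+o(1))\theta Q^2$. By (13) and (16),
$$c_+=(1+o(1))Q\chi=\big(\tfrac12+o(1)\big)c,\qquad u_+=u+O(\lambda^k).$$

In case (iv), the step is planar and $G\le2\theta$. Lemma 4.3 gives
$$c_+\le c\Big(\sigma+\frac{2\ell^2}{\sigma\kappa z^2}\Big)=(\sigma+o(1))c,\qquad u_+=u+O(\lambda^k).$$

So $c_+\le\lambda_0c$ in both cases if $k_1$ is large. Next, use $\omega_+e_+=g_++c_+u_+$. Up to errors $O(\lambda^k)$, a step in case (iii) keeps $\omega$ and rotates the pair $(e,v)$ through $\varepsilon_k$. A step in case (iv) keeps $e$ and adds $\varepsilon_k$ to $\omega$. The total change of $\omega$ is less than $1/2$ for large $k_1$, which completes the induction.

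Let $\tau_k=-\sum_{j\ge k}\varepsilon_j$. The sequences $x_k,u_k,e_k,v_k,\omega_k$ converge, and we mark their limits by an asterisk. Summing the errors gives
$$x_k=x_*+\tau_ku_*+O(\lambda^k),\qquad g_k=W(\tau_k)+O(\lambda^k),$$
where $W(\tau)=\omega_*(e_*\cos\tau+v_*\sin\tau)$ in case (iii), and $W(\tau)=(\omega_*+\tau)e_*$ in case (iv). For large $k$ and $j>k$, we have $\|x_j-x_k\|\ge\varepsilon_k-O(\lambda^k)\ge k^{-3}$. Define
$$F(x)=W\big(u_*^T(x-x_*)\big)^T(x-x_*).$$
Since $W(\tau)\perp u_*$ for all $\tau$, we have $F=0$ and $\nabla F=W(\tau)$ at $x_*+\tau u_*$. Lemma 4.2 completes the proof. $\square$

Call a rule *globally convergent* if (7) holds for every $f$ with Lipschitz continuous gradient, every $x_0$ satisfying Assumption 1, and every choice of Wolfe step sizes.

**Corollary 4.5.** *Let $n\ge3$ and $0<\delta<\sigma<1$. Let $\psi:(0,1]\to(0,1]$ be continuous and nondecreasing.*

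*(i) For $\bar\theta,\bar\kappa>0$ and $a,b\in\mathbb R$, the rule $\theta=\bar\theta\chi^a$, $\kappa=\bar\kappa\chi^b$ is globally convergent if and only if $0\le a<2$ and $b=0$.*

*(ii) The rule with $\theta=\psi(\chi)$ and constant $\kappa$ is globally convergent if and only if $\psi$ is not $O(\xi^2)$.*

*(iii) The rule with constant $\theta$ and $\kappa=\psi(\chi)$ is globally convergent if and only if $\psi$ is not $O(\xi^b)$ for any $b>0$.*

*(iv) If one of $\theta,\kappa$ is constant and the other equals $(1+|\log\chi|)^q$ with $q\ge0$, the rule is globally convergent if and only if $q\le2$.*

**Proof.** Sufficiency follows from Corollary 3.4. For necessity in (i), apply case (i) of Theorem 4.1 if $a\ge2$, and case (iii) if $a<0$. If $0\le a<2$, apply case (ii) for $b>0$ and case (iv) for $b<0$. Necessity in (ii) follows from case (i), in (iii) from case (ii) with $a=0$, and in (iv) from cases (iii) and (iv). $\square$

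Case (ii) of Theorem 4.1, with $a=0$ and $b=2$, covers (9) combined with any continuous rule for $\theta$ taking values in a compact subset of $(0,\infty)$. Hence Methods 22–24 of [13] are not globally convergent for $n\ge3$. Method 9 of [13], which has $\theta_k=2$ and $\kappa_k=1$ and was also left undecided, is globally convergent by Corollary 3.4.

## 5. Concluding remarks

The convergence theorem of [13] remains true without Lipschitz continuity and with an arbitrary upper bound on $\theta_k$. It also extends to parameters for which sufficient descent is not guaranteed. For $n\ge3$, Corollary 4.5 locates the exact limits of this extension for power laws and for the stated one-parameter families. The scaling (9) lies beyond these limits, although it converges on convex functions with a bounded level set, and its modification (29) converges without convexity.

The counterexamples select particular strong Wolfe step sizes, so they do not show that a given line search code fails. We have not classified the rules for $n=2$, and we do not claim that (19) is necessary for every combination of $\underline\theta$, $\underline\kappa$ and $M$. The numerical behavior of (29) remains to be tested.
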